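# Complexity bounds for the evaluation and the local approximation of time varying integral operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study integral operators on the circle whose impulse responses have width $\kappa$ and vary with an integer number $s\ge1$ of square integrable derivatives. Escande and Weiss proved that convolution-product expansions apply such an operator on $n$ points, with Hilbert–Schmidt error $\epsilon$, in $O(\kappa^{1+1/(2s)}n\log(\kappa n)\,\epsilon^{-1/s})$ operations. We compare this with the best worst-case cost of a linear algorithm with arbitrary real coefficients. We find the exact order of that cost when $n$ is a large power of two and the cost lies between $n^{1+\eta}$ and a small multiple of $\kappa n^2/\log n$. In this range, their bound can be divided by $\log^2 n$ and by no more. If the error is measured in the spectral norm, it can be divided by $n^{1/(2s)}\log^2 n$ and by no more. In the same range, we find the exact order for the discrete norms $H^a\to H^{-b}$, where $a,b\ge0$ are integers. Finally, we prove that optimizing an expansion whose windows have B-spline supports is strongly NP-hard, even when only two windows overlap at each point.

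## 1 Introduction

We consider the cost of applying a linear integral operator
$$Hu(x)=\int_\Omega K(x,y)u(y)\,dy$$
on the circle $\Omega$. Its time varying impulse response (TVIR) is $T(x,y)=K(x+y,y)$. In imaging and communications, $T$ often has a small support in $x$ and is smooth in $y$. A common approach is then to replace $H$ by a convolution-product expansion
$$H_mu=\sum_{k=1}^m h_k\star(w_k\odot u),\tag{1.1}$$
which is evaluated with fast Fourier transforms [NO98, DTS+15].

Escande and Weiss [EW16] analyzed this approach when $T(x,\cdot)$ is bounded in $H^s(\Omega)$ and vanishes for $|x|>\kappa/2$. They obtained the Hilbert–Schmidt error $O(\sqrt\kappa\,m^{-s})$ and showed that the exponent is optimal among expansions (1.1). With spline or wavelet windows, a small error $\epsilon$ then costs
$$O\big(\kappa^{1+\frac1{2s}}\,n\log(\kappa n)\,\epsilon^{-\frac1s}\big)\tag{1.2}$$
operations on $n$ points. Later works built expansions from scattered impulse responses [BEW19] or from adaptive probing [ARM+19], and converted them into wavelet representations [EW20]. To our knowledge, three questions arising from [EW16] have remained unanswered:

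- i) Can an algorithm of a different kind be much faster than (1.2)?
- ii) How does the cost change when the error is measured in an operator norm $X\to Y$ [EW16, section 6.4]?
- iii) Can the best expansion with prescribed window supports be computed efficiently [EW16, section 5.2]?

Our first result answers i) for linear algorithms, and ii) for Sobolev spaces of integer order. We attach two explicit exponents $\gamma,\theta$ to each norm and show that the optimal worst-case number of operations has the order
$$N_\epsilon=\frac{\kappa^{1+\frac1{2\theta}}\;n^{2-\frac\gamma\theta}\;\epsilon^{-\frac1\theta}}{\log n}.\tag{1.3}$$
This holds for fixed $\eta>0$, when $n$ is a large power of two and $n^{1+\eta}\le N_\epsilon\le c\,\kappa n^2/\log n$. For the Hilbert–Schmidt norm, $\gamma=\theta=s$. Thus no linear method, whether based on hierarchical matrices, wavelets or compositions of fast transforms, gains more than $\log^2n$ over (1.2). For the spectral norm, $\gamma=s+\frac12$ and $\theta=s$, and the gain is a power of $n$.

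Our second result answers iii) negatively, unless P = NP. It applies to the exact supports used in [EW16], for every fixed $s\ge1$.

The first result uses several known ideas:

- Time varying operators are nearly diagonal in local Fourier systems, see for instance [Str06]. We combine this with the block partition of hierarchical matrices [Hac99].
- Tabulating partial sums saves a logarithm [Lup56, Sav74]. An approximate version for unstructured matrices appears in [MGB21].
- Lower bounds over the reals can be proved by counting sign patterns [War68, PR94].

The closest predecessor of the second result is [LRG23]. Building on [GG11], it proves NP-hardness when arbitrary supports for both factors are part of the input. Here one factor is free and the other has a fixed band pattern.

Sections 2 and 3 set up the notation and the model of computation. Section 4 proves (1.3), and section 5 proves the hardness result. Section 6 collects the bounds and the questions that remain open.

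## 2 Notation

We let $\Omega=\mathbb R/\mathbb Z$ and $\|f\|_{H^s}=\sum_{k=0}^s\|f^{(k)}\|_{L^2}$. The integers $s\ge1$ and $a,b\ge0$ are fixed. The letters $c,C$ stand for positive constants that depend only on them, unless stated otherwise. We write $x\asymp y$ when $cx\le y\le Cx$, and $\log_+=\max(\log,0)$.

The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix. The Frobenius norm is $\|\cdot\|_{HS}$. The unitary discrete Fourier transform is $\mathcal F$, and $P_V$ is the orthogonal projector onto $V$. The forward difference is $(\nabla u)[i]=u[i+1]-u[i]$. It is taken periodically, except in $\|\nabla^k u\|_I$, which only involves the differences whose indices all lie in the interval $I$.

We need two standard results.

**Lemma 2.1** ([War68], see also [Alo95]). *Consider $M$ real polynomials of degree at most $D$ in $k\le M$ variables. Their vector of signs takes at most $(8eDM/k)^k$ values in $\{-1,0,1\}^M$.*

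**Lemma 2.2** ([Ver18, section 4.4]). *If a $p\times q$ random matrix $X$ has independent centered entries bounded by $1$, then $\mathbb E\|X\|\le C(\sqrt p+\sqrt q)$.*

## 3 Preliminary facts

### 3.1 Assumptions and discretization

**Definition 3.1.** For $0<\kappa\le1$, the class $\mathcal T^s_\kappa$ consists of the real measurable functions $T$ such that $\|T(x,\cdot)\|_{H^s}\le1$ for all $x$, and $T(x,\cdot)=0$ for $|x|>\kappa/2$.

In sections 3 and 4, $n$ is a power of two and $\kappa n\ge2$. We use the Galerkin matrix $\mathbf H[i,j]=\langle H\varphi_j,\varphi_i\rangle$, where $\varphi_i=\sqrt n\,\mathbb 1_{[i/n,(i+1)/n)}$. Its cyclic diagonals are $d_r[j]=\mathbf H[j+r,j]$, for $-n/2<r\le n/2$. If $T\in\mathcal T^s_\kappa$, then
$$d_r=0\ \text{ for }|r|>\kappa n,\qquad \sum_r\|d_r\|^2\le\kappa,\qquad \sum_r\|\nabla^sd_r\|^2\le\kappa\,n^{-2s}.\tag{3.1}$$
Indeed, discretization does not increase the Hilbert–Schmidt norm, and taking a difference along all diagonals amounts to replacing $T(x,y)$ by $T(x,y+1/n)-T(x,y)$.

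### 3.2 Norms and exponents

For $u\in\mathbb R^n$, set $\|u\|_a^2=\sum_{k=0}^an^{2k}\|\nabla^ku\|^2$. The discrete $H^a\to H^{-b}$ norm is
$$\|E\|_{a,b}=\sup\{|\langle Eu,v\rangle|:\ \|u\|_a\le1,\ \|v\|_b\le1\}.$$
The case $a=b=0$ is the spectral norm. To the norm $\|\cdot\|_{a,b}$ we attach
$$\gamma=s+a+b+\tfrac12,\qquad\theta=\max\big\{s,\ a+\tfrac12,\ b+\tfrac12,\ \tfrac\gamma2\big\}.\tag{3.2}$$
To the Hilbert–Schmidt norm we attach $\gamma=\theta=s$. We write $\|\cdot\|_*$ for any one of these norms, and define the corresponding rate
$$\rho(m)=\sqrt\kappa\;n^{-\gamma}(n/m)^\theta .$$
It equals $\sqrt\kappa\,m^{-s}$ for the Hilbert–Schmidt norm and $\sqrt{\kappa/n}\;m^{-s}$ for the spectral norm.

### 3.3 Linear algorithms

A *linear algorithm* starts from the entries of the input vector. Each operation creates a value $\alpha z+\beta z'$ from two earlier values $z,z'$, where $\alpha,\beta$ are arbitrary real constants. The last values created form the output. The *cost* of a matrix is the least number of operations of a linear algorithm that applies it. As in (1.2), the algorithm may depend on the matrix, and its construction is not counted.

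Complex constants can be simulated at the price of a constant factor. Transposing a $p\times q$ matrix of cost $N$ gives a matrix of cost $O(N+p+q)$, by running the algorithm backwards [BCS97, chapter 13].

The next lemma is a form of Lupanov's method.

**Lemma 3.1.** *Let $Z\in\mathbb Z^{p\times R}$ satisfy $\sum|Z[i,j]|\le2pR$. Then $Z$ and $Z^T$ have cost at most $Cp\,(1+R/\log2p)$.*

*Proof.* Set $h=\max(1,\lfloor\frac13\log_2p\rfloor)$ and split the inputs into $\lceil R/h\rceil$ groups of size at most $h$. At most $2^h\binom{2h}{h}\le8p$ vectors of $\mathbb Z^h$ have $\ell^1$ norm at most $h$. For each group, compute all the corresponding combinations of inputs. Each one takes a single operation from a smaller one.

The restriction $z$ of a row of $Z$ to a group is a sum of at most $1+\|z\|_1/h$ tabulated vectors. The total is therefore $O(p\lceil R/h\rceil)$ operations. Transposition gives the bound for $Z^T$. ∎

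**Lemma 3.2.** *Let $A\in\mathbb C^{p\times q}$, $r=\min(p,q)$ and $\tau>0$. There is a matrix $\tilde A$ with $\|A-\tilde A\|\le C\tau$ and cost at most*
$$C(p+q)+C\,\frac{p+q}{\log(p+q)}\;r\log\Big(1+\frac{\|A\|_{HS}^2}{r\tau^2}\Big).$$

*Proof.* We treat the real and imaginary parts separately, so assume that $A$ is real. Let $U\Sigma V^T$ be the part of its singular value decomposition with singular values $\sigma_j>\tau$. If this part is empty, take $\tilde A=0$.

Round each entry of the $j$-th column of $U$, independently and without bias, to a neighboring multiple of $\tau/(\sigma_j\sqrt p)$. Call the result $\tilde U$. The entries of $(\tilde U-U)\Sigma$ are centered and bounded by $\tau/\sqrt p$. By lemma 2.2, some outcome satisfies $\|(\tilde U-U)\Sigma\|\le C\tau$, and hence $\|\tilde U\|\le C$. Construct $\tilde V$ likewise and set $\tilde A=\tilde U\Sigma\tilde V^T$. Then
$$\|A-\tilde A\|\le\tau+\|(U-\tilde U)\Sigma\|+\|\tilde U\|\,\|(V-\tilde V)\Sigma\|\le C\tau.$$

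The $j$-th column of $\tilde U$ is a multiple of an integer vector $z_j$ with $\|z_j\|_1\le2p\sigma_j/\tau$. Let $k_j=\lceil\log_2(\sigma_j/\tau)\rceil$. Extracting binary digits gives $z_j=\sum_{l=0}^{k_j}2^lz_{j,l}$, where the $z_{j,l}$ are integer vectors with $\|z_{j,l}\|_1\le2p$. Hence $\tilde U=ZD$, where $D$ has one nonzero entry per row and $Z$ satisfies the hypothesis of lemma 3.1 with
$$R=\sum_j(k_j+1)\le C\sum_j\log\Big(1+\frac{\sigma_j^2}{\tau^2}\Big)\le Cr\log\Big(1+\frac{\|A\|_{HS}^2}{r\tau^2}\Big).$$
The last step uses concavity. The same holds for $\tilde V$, and lemma 3.1 gives the cost. ∎

## 4 The cost of a matrix-vector product

We first treat matrices that are concentrated near their diagonal. We then reduce $\mathbf H$ to such matrices by local Fourier transforms, and finally prove the lower bound.

### 4.1 Decompositions in the Fourier domain

Let $\ell\ge2$ be a power of two. For $\xi\in\mathbb Z/\ell\mathbb Z$, set $\langle\xi\rangle=1+\operatorname{dist}(\xi,\ell\mathbb Z)$, and let $W=\operatorname{diag}(\langle\xi\rangle)$. For $A\in\mathbb C^{\ell\times\ell}$, define
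$$F(A)^2=\sum_{\xi,\xi'}\langle\xi-\xi'\rangle^{2s}|A[\xi,\xi']|^2 .$$

**Proposition 4.1.** *Let $2\le\mu\le\ell$ and $F=F(A)$. There are matrices $A'$ and $A''$, each of cost at most*
$$C\ell\log\ell+C(1+F^2)\frac{\ell\mu}{\log\mu},$$
*such that, with $\gamma,\theta$ given by (3.2),*
$$\|A-A'\|_{HS}^2\le C(1+F^2)\mu^{-2s},\qquad\|W^{-b}(A-A'')W^{-a}\|\le C\ell^{-\gamma}(\ell/\mu)^\theta.$$

*Proof.* **The partition.** Call two dyadic arcs of the same length *close* if they are equal or adjacent on the circle. A block of level $B$ is a product of two arcs of length $B$ that are not close but have close parents. At level $1$ we also include the close pairs.

These blocks partition the entries of $A$. A row or a column meets at most six blocks of each level, and
$$B\le\langle\xi-\xi'\rangle\le4B\quad\text{on a block of level }B.\tag{4.1}$$

Consider a family of disjoint submatrices of blocks of level $B$. Suppose that their sizes $p_i\times q_i$ satisfy $\sum\min(p_i,q_i)\le CL$, where $L\le\ell$. Their squared Hilbert–Schmidt norms add up to at most $F^2B^{-2s}$. Apply lemma 3.2 to each of them with the same $\tau$, and put
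$$t=\frac{BL}{\ell\mu}.$$
We use three elementary facts:

- The function $(r,x)\mapsto r\log(1+x/r)$ is increasing and superadditive.
- We have $\log(1+F^2x)\le(1+F^2)\log(1+x)$.
- Since $\mu\le B/t$, we have $\log\mu\le C(1+\log_+\frac1t)\log2B$.

They show that the family costs at most
$$C\sum_i(p_i+q_i)+C(1+F^2)\frac{\ell\mu}{\log\mu}\Big(1+\log_+\frac1t\Big)\,t\,\log\Big(1+\frac{B^{-2s}}{L\tau^2}\Big).\tag{4.2}$$

**The matrix $A'$.** Discard the levels $B>\mu$, which creates a squared error of at most $F^2\mu^{-2s}$. Each level $B\le\mu$ is a family with $L=\ell$ and $t=B/\mu$. Take $\tau=t\mu^{-s}\ell^{-1/2}$. The squared error of this level is at most $C\ell\tau^2=Ct^2\mu^{-2s}$, and the last logarithm in (4.2) is $\log(1+t^{-2s-2})$. Summing over the levels gives the stated error and cost.

**The matrix $A''$.** For powers of two $L_1,L_2$, intersect the blocks of level $B$ with
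$$\{L_1\le\langle\xi\rangle<2L_1\}\times\{L_2\le\langle\xi'\rangle<2L_2\}.$$
This gives a family with $L=\min(L_1,L_2)$. We only consider nonempty families. Put $P=\min(B,L)$ and $Q=\max(B,L)$.

By (4.1) and the triangle inequality, $\max(L_1,L_2)\asymp Q$. Hence each pair $(P,Q)$ comes from $O(1)$ families, and $\sum(p_i+q_i)\le CQ$ in each of them. The first terms of (4.2) therefore add up to $O(\ell\log\ell)$.

Set $\rho_0=\ell^{-\gamma}(\ell/\mu)^\theta$ and $\theta_0=\max\{s,a+\frac12,b+\frac12\}$. The number $\beta=\theta_0-\gamma/2$ is an odd multiple of $1/4$, so it is not zero. Let
$$w=B^{-s}L^{-1/2}L_1^{-b}L_2^{-a}.$$
If $B\le L$, then $w\asymp Q^{-\gamma}(Q/P)^s$. If $B>L$, the same holds with the exponent $s$ replaced by $a+\frac12$ or $b+\frac12$. Thus $w\le CQ^{-\gamma}(Q/P)^{\theta_0}$, which can be rewritten as
$$w\le C\rho_0\,t^{-\theta}\lambda,\qquad\lambda=\begin{cases}(Q/\ell)^{2\beta}&\text{if }\beta>0,\\(Q/P)^{\beta}&\text{if }\beta<0.\end{cases}\tag{4.3}$$
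The values of $t$ lie in a geometric sequence of ratio $2$. For fixed $t$, the values of $\lambda$ lie in a geometric sequence bounded by $1$, and each occurs $O(1)$ times. Consequently, for all $\alpha,\alpha'>0$,
$$\sum_{\text{families}}\lambda^\alpha\min(t,1/t)^{\alpha'}\le C(\alpha,\alpha').\tag{4.4}$$

Choose $\delta=\lambda^{1/2}\min(t,1/t)^{1/4}$ and $\tau=\delta\rho_0L_1^bL_2^a$. A row or a column meets at most six members of a family, so the weighted spectral error of the family is at most $C\delta\rho_0$. By (4.4), the total error is at most $C\rho_0$.

It remains to sum the second terms of (4.2). By (4.3),
$$\frac{B^{-2s}}{L\tau^2}=\frac{w^2}{\delta^2\rho_0^2}\le C\lambda\,t^{-2\theta}\max(t,1/t)^{1/2}.$$
For $t\ge1$, use $\log(1+x)\le x$ and $\theta\ge1$. For $t\le1$, use $\log(1+x)\le Cx^\alpha$ with $\alpha=1/(4\theta+1)$. In both cases,
$$t\log\Big(1+\frac{B^{-2s}}{L\tau^2}\Big)\le C\lambda^\alpha\min(t,1/t)^{1/2}.$$
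Since $1+\log_+\frac1t\le C\max(t,1/t)^{1/4}$, inequality (4.4) gives the stated cost. ∎

### 4.2 A fast algorithm

For $u\in\mathbb R^I$ with $I=\{0,\dots,\ell-1\}$, let $\Pi_ku$ be the polynomial of degree less than $k$ that agrees with $u$ at the first $k$ points. We set $\Pi_0=0$.

**Lemma 4.1.** *Let $g$ be a smooth function supported in $[\frac18,\frac78]$, let $G=\operatorname{diag}(g(j/\ell))$ and assume $\ell\ge8k$. Then*
$$\|W^k\mathcal FG(u-\Pi_ku)\|\le C(g,k)\,\ell^k\|\nabla^ku\|_I.$$

*Proof.* Let $z=u-\Pi_ku$. For $j<k$, the sequence $\nabla^jz$ vanishes at $0$, so $\|\nabla^jz\|_I\le\ell\|\nabla^{j+1}z\|_I$. With the discrete Leibniz rule, this gives
$$\|Gz\|+\ell^k\|\nabla^k(Gz)\|_I\le C(g,k)\,\ell^k\|\nabla^ku\|_I.$$
The vector $Gz$ vanishes near both ends of $I$, so its differences may be taken periodically. Parseval's identity concludes the proof. ∎

**Theorem 4.1.** *There is a constant $C_0$ such that the following holds for $C_0/\kappa\le m\le n$. For every $T\in\mathcal T_\kappa^s$, there is a real matrix $\mathbf A$ with $\|\mathbf H-\mathbf A\|_*\le C\rho(m)$ and cost at most*
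$$C\,n\log(\kappa n)+C\,\frac{\kappa nm}{\log(\kappa m)}.$$

*Proof.* It suffices to find a complex matrix, since taking its real part does not increase the error. Set $\mu=\kappa m$. If an $\ell\times\ell$ matrix $R$ has cyclic diagonals $z_r$, Parseval's identity gives
$$F(\mathcal FR\mathcal F^*)^2=\sum_r\|W^s\mathcal Fz_r\|^2.\tag{4.5}$$

If $\kappa>1/16$, take $\ell=n$. Then $F(\mathcal F\mathbf H\mathcal F^*)\le C$ by (3.1), and $\|u\|_a\asymp\|W^a\mathcal Fu\|$. Proposition 4.1 and two fast Fourier transforms give the result. From now on, assume $\kappa\le1/16$.

**Localization.** Let $\ell$ be the power of two in $[8\kappa n,16\kappa n)$. Consider the $8n/\ell$ arcs $I_k=k\ell/8+\{0,\dots,\ell-1\}$, and identify each with $\{0,\dots,\ell-1\}$. Every index lies in eight arcs.

Choose a smooth $\chi$ supported in $[\frac38,\frac58]$ whose translates by multiples of $\frac18$ add up to one. Let $X_k$ be the multiplication by $\chi(j/\ell)$ on $I_k$. Then $\mathbf H=\sum_k\mathbf HX_k$. The nonzero rows and columns of $\mathbf HX_k$ lie in $[\ell/4,3\ell/4]$, and its diagonals are
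$$X_kd_r=X_k\Pi_sd_r+X_k(d_r-\Pi_sd_r),$$
where $d_r$ is restricted to $I_k$.

The first terms form a convolution-product expansion of order $s$, with windows $j^l\chi(j/\ell)$ for $l<s$. We apply it exactly in $O(\ell\log\ell)$ operations. The second terms form an $\ell\times\ell$ matrix $R_k$.

Set $F_k=F(\mathcal FR_k\mathcal F^*)$ and $\bar F=\kappa^{s+1}$. By (4.5), lemma 4.1 and (3.1),
$$\sum_k(\bar F^2+F_k^2)\le C\kappa^{2s+1}=C\bar F^2/\kappa.\tag{4.6}$$
Apply proposition 4.1 to $\mathcal FR_k\mathcal F^*/\bar F$, using $A'$ or $A''$ according to the norm, and transform back. This gives approximations $\tilde R_k$ of $R_k$. By (4.6), their total cost is $O(n\log\ell+n\mu/\log\mu)$.

**Correction.** Take $g$ as in lemma 4.1, with $0\le g\le1$ and $g=1$ on $[\frac14,\frac34]$, so that $GR_kG=R_k$. Put
$$E_k=(\mathrm{Id}-\Pi_b)^T\,G(R_k-\tilde R_k)G\,(\mathrm{Id}-\Pi_a),$$
with $a=b=0$ in the Hilbert–Schmidt case. The matrix $R_k-E_k$ differs from $G\tilde R_kG$ by a matrix of rank at most $a+b$, which costs $O(\ell)$. Hence $\mathbf A=\mathbf H-\sum_kE_k$ has the announced cost.

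**Error.** In the Hilbert–Schmidt case, (4.6) gives
$$\|\mathbf H-\mathbf A\|_{HS}^2\le8\sum_k\|E_k\|_{HS}^2\le C\kappa^{2s+1}\mu^{-2s}=C\kappa m^{-2s}.$$
In the other cases, proposition 4.1 and lemma 4.1 give
$$|\langle E_ku,v\rangle|\le C\bar F\,\ell^{a+b-\gamma}(n/m)^\theta\,\|\nabla^au\|_{I_k}\|\nabla^bv\|_{I_k}.$$
Summing with the Cauchy–Schwarz inequality yields
$$\|\mathbf H-\mathbf A\|_{a,b}\le C\kappa^{s+1}(\kappa n)^{-s-1/2}\,n^{-a-b}(n/m)^\theta=C\rho(m).\qquad∎$$

The choice $m=C_0/\kappa$ is worth noting. If $\kappa n\ge C_0$, then $O(n\log(\kappa n))$ operations, the price of one fast convolution, already give the spectral error $O(\kappa^{s+1/2}n^{-1/2})$.

This gain cannot come from a finer analysis of the Fourier expansion of [EW16]. For $\kappa=1$ and $T(x,y)=c\,m^{-s}\cos(2\pi(m+1)y)$, that expansion of order $m$ is zero, while $H$ has spectral norm $\asymp m^{-s}$.

### 4.3 A lower bound for all linear algorithms

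**Lemma 4.2.** *Let $\Phi:\mathbb R^{n\times n}\to\mathbb R^M$ be linear, with $M\le n^2$. There is $\sigma\in\{-1,1\}^M$ such that $\|\Phi(\mathbf A)-\sigma\|\ge\sqrt M/2$ for every $\mathbf A$ of cost at most $cM/\log n$.*

*Proof.* Let $N=\lfloor cM/\log n\rfloor$, with $c$ small enough that $2N\le M$. Every algorithm creates its $n$ outputs, so we may assume $N\ge n$. After padding, all algorithms have exactly $N$ operations.

There are at most $(2N)^{2N}$ ways to choose the operands. For each choice, the entries of $\Phi(\mathbf A)$ are polynomials of degree at most $N$ in the $2N$ constants. By lemma 2.1, the sign vector of $\Phi(\mathbf A)$ takes at most $(4eM^2)^{2N}$ values in total. This is less than $e^{M/8}$ if $c$ is small.

By Hoeffding's inequality, a uniformly random $\sigma$ agrees with a given sign vector in more than $3M/4$ positions with probability at most $e^{-M/8}$. Some $\sigma$ therefore disagrees with each of these vectors in at least $M/4$ positions. Each such position contributes at least $1$ to $\|\Phi(\mathbf A)-\sigma\|^2$. ∎

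**Theorem 4.2.** *If $C_0$ is large enough and $C_0/\kappa\le m\le n$, there is $T\in\mathcal T^s_\kappa$ such that*
$$\|\mathbf H-\mathbf A\|_*\ge c\,\rho(m)$$
*for every matrix $\mathbf A$ of cost at most $c\,\kappa nm/\log n$.*

*Proof.* Fix a nonzero smooth function $\phi$ supported in $(0,1)$. Let $\Lambda$ be a large constant, and let $P\le Q$ be integers with $\kappa P\ge8$ and $Q\le n/\Lambda$. We use two families of kernels $K_1,\dots,K_M$. Each comes with a pair of scales $(L_1,L_2)$.

- **Family I** consists of the kernels $c\,P^{-s}\phi(Q(x-y)-i)\,\phi(Py-j)$, for $0\le i<\lfloor\kappa Q/2\rfloor$ and $0\le j<P$. Here $L_1=L_2=Q$.
- **Family II** consists of those kernels $c\,Q^{-s}\phi(L_1x-i)\,\phi(L_2y-j)$ whose grid rectangle lies in the strip $|x-y|\le\kappa/2$. Here $(L_1,L_2)$ is $(P,Q)$ or $(Q,P)$.

In each family, $M\asymp\kappa PQ$, and the kernels have disjoint supports and a common $L^2$ norm $\nu$. For $\alpha\in\mathbb R^M$, let $K_\alpha=\sum\alpha_iK_i$, with Galerkin matrix $\mathbf H_\alpha$.

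If $c$ is small, the TVIR of $K_\sigma$ belongs to $\mathcal T^s_\kappa$ for all $\sigma\in\{-1,1\}^M$. Its $L^2$ norm $\nu\sqrt M$ is $\asymp\sqrt\kappa P^{-s}$ in family I and $\asymp\sqrt\kappa Q^{-s}$ in family II. Moreover,
$$\|\partial_xK_\alpha\|_{L^2}\le CL_1\nu\|\alpha\|,\qquad\|\partial_yK_\alpha\|_{L^2}\le CL_2\nu\|\alpha\|.\tag{4.7}$$

Let $S_i$ be the projector of $\mathbb R^n$ onto the frequencies $|\xi|\le\Lambda L_i$. Poincaré's inequality on each pixel and (4.7) give
$$\|\mathbf H_\alpha\|_{HS}\ge(1-C/\Lambda)\,\nu\|\alpha\|.$$
The symbol of $n\nabla$ has modulus at least $4|\xi|$ for $|\xi|\le n/2$, so
$$\|(\mathrm{Id}-S_1)\mathbf H_\alpha\|_{HS}\le\frac{\|\partial_xK_\alpha\|_{L^2}}{4\Lambda L_1}\le\frac C\Lambda\,\nu\|\alpha\|.$$
The same bound holds for $\mathbf H_\alpha(\mathrm{Id}-S_2)$. These constants do not depend on $\Lambda$. We can thus fix $\Lambda$ so that
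$$\|S_1\mathbf H_\alpha S_2\|_{HS}\ge\tfrac12\nu\|\alpha\|\quad\text{for all }\alpha.$$

The map $\alpha\mapsto S_1\mathbf H_\alpha S_2$ then has a linear left inverse $\Psi$ of norm at most $2/\nu$. Apply lemma 4.2 to $\Phi(\mathbf A)=\Psi(S_1\mathbf AS_2)$. We obtain $\sigma$ such that, for every $\mathbf A$ of cost at most $cM/\log n$, the error $E=\mathbf H_\sigma-\mathbf A$ satisfies
$$\tfrac14\nu\sqrt M\le\|S_1ES_2\|_{HS}\le C\min(L_1,L_2)^{1/2}L_1^bL_2^a\,\|E\|_{a,b}.\tag{4.8}$$
The second inequality holds because $S_i$ has rank $O(L_i)$, and because $\|S_2u\|_a\le CL_2^a\|u\|$ and $\|S_1v\|_b\le CL_1^b\|v\|$.

Take $P=\lfloor m/\Lambda\rfloor$ and $Q=\lfloor n/\Lambda\rfloor$, which is allowed if $C_0\ge9\Lambda$. Family I gives $\|E\|_{HS}\ge c\sqrt\kappa\,m^{-s}$. By (4.8), family I and the two versions of family II also give
$$\|E\|_{a,b}\ge c\sqrt\kappa\,n^{-\gamma}(n/m)^{\theta'}$$
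with $\theta'=s$, $\theta'=b+\frac12$ and $\theta'=a+\frac12$. Family I with $P=Q=\lfloor\sqrt{mn}/\Lambda\rfloor$ gives $\theta'=\gamma/2$. In all four cases $M\asymp\kappa nm$, and we select the one with the largest exponent. ∎

Let $\mathcal N(\epsilon)$ be the least $N$ such that every $T\in\mathcal T_\kappa^s$ admits a matrix $\mathbf A$ of cost at most $N$ with $\|\mathbf H-\mathbf A\|_*\le\epsilon$.

**Corollary 4.1.** *Let $\eta>0$, let $n\ge n_0(\eta)$ be a power of two, and define $N_\epsilon$ by (1.3). If $n^{1+\eta}\le N_\epsilon\le c\,\kappa n^2/\log n$, then*
$$c\,N_\epsilon\le\mathcal N(\epsilon)\le C(\eta)\,N_\epsilon.$$

*Proof.* The number $m=N_\epsilon\log n/(\kappa n)$ solves $\rho(m)=\epsilon$. It satisfies $\kappa m\ge n^\eta$ and $m\le cn$. Apply theorem 4.1 to a large constant multiple of $m$, and theorem 4.2 to a small constant multiple. In this range $\log(\kappa m)\ge\eta\log n$, and the term $n\log(\kappa n)$ is negligible. ∎

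## 5 The optimization approach of Denis et al.

In [DTS+15], the filters and windows of (1.1) are chosen by minimizing the Hilbert–Schmidt error under support constraints on the windows. The guarantee of [EW16, section 5.2] concerns the global minimizer for the supports $[(k-1)/m,(k+s)/m]$.

In discrete form, the TVIR is an $n\times n$ matrix $\mathbf T$, where $n$ is now any multiple of $m$. Its columns are split into $m$ consecutive cells $\mathbf T_1,\dots,\mathbf T_m$ of equal size. The window $w_k$ must vanish outside the cells $k,\dots,k+s$, taken modulo $m$. Eliminating the windows gives
$$\mathrm{OPT}=\inf_{h,w}\Big\|\mathbf T-\sum_{k=1}^mh_kw_k^T\Big\|_{HS}^2=\inf_h\sum_{j=1}^m\|(\mathrm{Id}-P_{V_j})\mathbf T_j\|_{HS}^2,\tag{5.1}$$
where $V_j=\operatorname{span}(h_{j-s},\dots,h_j)$. Without overlap, one singular value decomposition per cell would solve the problem. Any overlap makes it hard.

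**Theorem 5.1.** *Fix $s\ge1$. Given $m$, an integer $\Gamma$ and a matrix $\mathbf T$ with entries in $\{-1,0,1\}$, it is NP-hard to distinguish $\mathrm{OPT}\le\Gamma$ from $\mathrm{OPT}\ge\Gamma+1$.*

### 5.1 A problem on chains of unit vectors

We reduce from positive one-in-three satisfiability, which is NP-complete [Sch78]. An instance is a set $\mathcal C$ of triples in $\{1,\dots,k\}$. It is satisfiable if some $x\in\{-1,1\}^k$ has $x_p+x_q+x_r+1=0$ for all $\{p,q,r\}\in\mathcal C$.

Let $J=2k$ and let $e_0,e_1,\dots$ be coordinate vectors. A *chain* is a sequence of unit vectors with
$$u_0=e_0,\qquad u_j\in\operatorname{span}(u_{j-1},e_j)\quad(1\le j\le J).$$
Writing $v=u_J$, define
$$\begin{aligned}\mathcal G(u)={}&\sum_{i=1}^k\Big(1+\big(2i\,u_{2i-1}[0]\big)^2-\big(2i\,u_{2i}[0]+u_{2i}[2i]\big)^2\Big)+\sum_{i=1}^k\big(v[2i]-v[0]\big)^2\\&+\sum_{\{p,q,r\}\in\mathcal C}\big(v[2p-1]+v[2q-1]+v[2r-1]+v[0]\big)^2 .\end{aligned}$$

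**Lemma 5.1.** *Let $\delta=1/(1000k^2)$. If the instance is satisfiable, some chain with all $u_j[j]\ne0$ has $\mathcal G(u)=0$. Otherwise, every chain has $\mathcal G(u)>\delta^2$.*

*Proof.* Write $u_{2i}=\alpha_iu_{2i-1}+\beta_ie_{2i}$ and $y_i=2i\,u_{2i-1}[0]$. Since $\alpha_i^2+\beta_i^2=1$, the $i$-th term of the first sum is
$$1+y_i^2-(\alpha_iy_i+\beta_i)^2=(\alpha_i-\beta_iy_i)^2 .$$
Thus $\mathcal G$ is a sum of squares on chains.

Given a solution $x$, let $u_j$ be the normalized restriction of $(1,x_1,1,x_2,\dots,x_k,1)$ to the coordinates $0,\dots,j$. Then $y_i=\sqrt{2i}=\alpha_i/\beta_i$, and all the squares vanish.

Conversely, suppose that $\mathcal G(u)\le\delta^2$. The restriction of $v$ to the coordinates $0,\dots,j$ equals $\pi_ju_j$ for some $|\pi_j|\le1$. We have $\pi_{2i-1}=\alpha_i\pi_{2i}$, $v[2i]=\beta_i\pi_{2i}$ and $2i\,v[0]=\pi_{2i-1}y_i$. Therefore
$$\Big|\sum_{j<2i}v[j]^2-2i\,v[0]v[2i]\Big|=|\pi_{2i-1}\pi_{2i}(\alpha_i-\beta_iy_i)|\le\delta.$$
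Since $|v[2i]-v[0]|\le\delta$, it follows that
$$\Big|\sum_{j<2i}v[j]^2-2i\,v[0]^2\Big|\le3k\delta\qquad(0\le i\le k).$$
For even $j$ we have $|v[j]^2-v[0]^2|\le2\delta$. Subtracting consecutive sums then gives $|v[j]^2-v[0]^2|\le8k\delta$ for all $j$.

As $\|v\|=1$, this implies $v[0]^2\ge1/(4k)$. Each ratio $v[2i-1]/v[0]$ is then within $0.04$ of a sign $x_i$. For every triple, the integer $x_p+x_q+x_r+1$ has modulus at most $0.12+2\sqrt k\,\delta<1$. Hence $x$ is a solution. ∎

### 5.2 Proof of theorem 5.1

**The matrix.** Write $\mathcal G(u)=k+\sum_{j=1}^Ju_j^TM_ju_j$. Here $M_j$ is a symmetric integer matrix on the coordinates $0,\dots,j$, with entries bounded by a polynomial in $k$. Let $\lambda$ be the largest absolute row sum of these matrices.

On those coordinates, $\lambda\,\mathrm{Id}-M_j$ is diagonally dominant. It therefore equals $B_jB_j^T$, where $B_j$ has polynomially many columns, each of the form $e_p$ or $e_p\pm e_q$ with distinct $p,q\le j$. Set $S=\sum_j\|B_j\|_{HS}^2$ and $\Gamma_0=S-J\lambda-k$. Every chain satisfies
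$$\sum_{j=1}^J\|(\mathrm{Id}-u_ju_j^T)B_j\|_{HS}^2=\Gamma_0+\mathcal G(u).\tag{5.2}$$

Choose an integer $R$, polynomial in $k$, such that $\zeta=\sqrt{(S+1)/R}$ satisfies
$$(s+1)(J+1)(S+1)\,\zeta\le\delta^2/2.\tag{5.3}$$
We use the coordinate vectors $e_0,\dots,e_{J+1}$ and $s-1$ further ones, $f_1,\dots,f_{s-1}$. There are $m=J+1+s$ cells:

- For $1\le j\le J+1$, cell $j$ contains $R$ copies of each of $e_j,f_1,\dots,f_{s-1}$.
- Cell $1$ also contains $R$ copies of $e_0$.
- For $1\le j\le J$, cell $j+1$ also contains the columns of $B_j$.
- The last $s$ cells are zero.

We add zero rows and columns to make the cells equal in size and the matrix square.

**Satisfiable instances.** Take the chain of lemma 5.1 and set $u_{J+1}=e_{J+1}$. By induction, choose vectors $z_{1-s},\dots,z_{J+1}$ such that $(\nabla^{s-1}z)_{j-s+1}=u_j$ for $0\le j\le J+1$. For $t>0$, define the $m$ filters
$$h_i=tz_i+\sum_{l=1}^{s-1}i^{\,l-1}f_l\qquad(1-s\le i\le J+1).$$
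The difference $\nabla^{s-1}$ annihilates the sum. Hence $V_j$ contains $u_{j-1}$ and $u_j$, and therefore $e_j$.

Inverting a Vandermonde matrix shows that the distance from each $f_l$ to $V_j$ tends to zero with $t$. By (5.2), $\mathrm{OPT}\le\Gamma_0$.

**Unsatisfiable instances.** For fixed windows, the objective is continuous in the filters. We may thus restrict the infimum to filters of which any $s+1$ consecutive ones are independent. Then $\dim V_j=s+1$ and $\dim(V_j\cap V_{j+1})\ge s$.

We show that the objective is at least $\Gamma_0+\delta^2/2$. This is clear if it exceeds $S+1$. Otherwise, each vector placed $R$ times in cell $j$ is within $\zeta$ of $V_j$.

We construct a chain by induction, starting from $u_0=e_0$. Given $u_{j-1}$, set
$$U_j=\operatorname{span}(u_{j-1},e_j,f_1,\dots,f_{s-1}),\qquad\epsilon_j=\|P_{U_j}-P_{V_j}\|.$$
The two spaces have the same dimension, so $\epsilon_j=\|(\mathrm{Id}-P_{V_j})P_{U_j}\|$. The listed basis of $U_j$ is orthonormal, hence
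$$\epsilon_j\le\operatorname{dist}(u_{j-1},V_j)+s\zeta.$$
For $j\le J$, pick a unit vector $y\in V_j\cap V_{j+1}$ orthogonal to $f_1,\dots,f_{s-1}$. Its projection on $U_j$ lies in $\operatorname{span}(u_{j-1},e_j)$ and is nonzero if $\epsilon_j<1$. Let $u_j$ be this projection, normalized. Then
$$\operatorname{dist}(u_j,V_{j+1})\le\operatorname{dist}(u_j,\mathbb Ry)=\operatorname{dist}(y,U_j)\le\epsilon_j.$$
By induction, $\epsilon_j\le(s+1)j\zeta<1$ for all $j\le J+1$, and the chain is well defined.

The columns of $B_j$ are orthogonal to $e_{j+1}$ and to the $f_l$. Thus
$$\|(\mathrm{Id}-P_{V_{j+1}})B_j\|_{HS}^2\ge\|(\mathrm{Id}-u_ju_j^T)B_j\|_{HS}^2-\epsilon_{j+1}\|B_j\|_{HS}^2 .$$
Summing, and using (5.2), (5.3) and lemma 5.1, we obtain $\mathrm{OPT}\ge\Gamma_0+\delta^2/2$.

Finally, repeat every column $2/\delta^2$ times, pad with zero rows, and set $\Gamma=2\Gamma_0/\delta^2$. The gap becomes $1$ and the size remains polynomial. ∎

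Since $\|\mathbf T\|_{HS}^2\le n^2$, taking $\epsilon=1/(2n^2)$ gives the following consequence.

**Corollary 5.1.** *Fix $s\ge1$. Unless P = NP, no algorithm running in time polynomial in the input size and in $1/\epsilon$ returns an admissible expansion with squared error at most $\mathrm{OPT}+\epsilon\|\mathbf T\|_{HS}^2$. In particular, none achieves $(1+\epsilon)\,\mathrm{OPT}$.*

Smoothness does not remove the difficulty. Choose smooth orthonormal functions $\phi_i$ supported in $[-\kappa/2,\kappa/2]$, and a smooth normalized function $\psi_j$ supported in the $j$-th pixel. For small $t$, the TVIR $t\sum\mathbf T[i,j]\phi_i(x)\psi_j(y)$ lies in $\mathcal T^s_\kappa$. Projecting filters and windows onto these two systems preserves the constraints and does not increase the error. The continuous problem therefore has the value $t^2\,\mathrm{OPT}$.

## 6 Summary and extensions

### 6.1 A summary of the bounds

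Table 1 lists some cases of corollary 4.1.

| Error norm | Upper bound in [EW16] | Optimal order |
|---|---|---|
| Hilbert–Schmidt | $\kappa^{1+\frac1{2s}}\,n\,\epsilon^{-\frac1s}\log n$ | $\kappa^{1+\frac1{2s}}\,n\,\epsilon^{-\frac1s}/\log n$ |
| Spectral | $\kappa^{1+\frac1{2s}}\,n\,\epsilon^{-\frac1s}\log n$ | $\kappa^{1+\frac1{2s}}\,n^{1-\frac1{2s}}\,\epsilon^{-\frac1s}/\log n$ |
| $H^1\to L^2$, $s=1$ | left open | $\kappa^{4/3}\,n^{1/3}\,\epsilon^{-2/3}/\log n$ |
| $H^1\to H^{-1}$, $s=1$ | left open | $\kappa^{9/7}\,\epsilon^{-4/7}/\log n$ |

**Table 1.** Worst-case number of operations of a linear algorithm on $\mathcal T^s_\kappa$. The last column is valid when it lies between $n^{1+\eta}$ and $c\,\kappa n^2/\log n$.

### 6.2 Remaining questions

When $\kappa m=n^{o(1)}$, theorems 4.1 and 4.2 do not match. They differ by the factor $\log n/\log(\kappa m)$ and by the cost of the Fourier transforms. The lower bound does not cover nonlinear algorithms, and its hard operators come from a counting argument. We have not treated higher dimensions.

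Theorem 5.1 leaves open whether (5.1) can be approximated within a constant factor in polynomial time. It also relies on the number of terms being prescribed. With $(s+1)m$ terms, truncating the singular value decomposition of each cell at rank $s+1$ gives a squared error of at most $\mathrm{OPT}$.

## 7 Conclusion

In the range of corollary 4.1, we found the exact order of the cost of applying an operator of $\mathcal T^s_\kappa$ by a linear algorithm. In the Hilbert–Schmidt norm, the bound of Escande and Weiss is a factor $\log^2n$ above the optimum. In the spectral norm, low rank blocks in local Fourier bases save an additional power of $n$. We also showed that finding the best expansion with B-spline supports is strongly NP-hard as soon as the windows overlap.
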